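# Online Allocation with Traffic Spikes: The Role of Timing and the Value of a Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the traffic-spike model of Esfandiari, Korula and Mirrokni, an adversary inserts items into an i.i.d. stream whose distribution has been forecast. Performance is measured against the share $\lambda$ of the optimum that comes from the stream. We ask how the answer depends on *when* the spike occurs. Throughout, we assume large capacities and a long stream.

Suppose the algorithm has the forecast and a clock, and the spike is over once a $\tau$ fraction of the stream has arrived. We show that the optimal competitive ratio is $1-(1-\lambda)e^{\lambda\tau-1}$. In the unweighted case, one algorithm attains this ratio for all $\lambda$ and $\tau$ without knowing either. In the weighted (AdWords) case, we attain it when $\lambda$ and $\tau$ are given.

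Without the forecast, a spike at the very start is already a worst case. For unweighted inputs, the optimal ratio is then $1+\lambda\ln\lambda$ for $\lambda\ge 1/e$ and $1-1/e$ otherwise, and the classical Balance algorithm attains it. Together, these results determine the worst-case value of a forecast in the unweighted problem, for every size and end time of the spike.

## 1 Introduction

In online budgeted allocation, a set of agents with capacities is known in advance, and items arrive one at a time. Each item shows its weight for each agent and must at once be given to one agent or dropped. The objective is the total weight allocated within the capacities. When capacities are large, the optimal competitive ratio against an adversary is $1-1/e$ [8, 12]. When the items are many independent draws from a known distribution, the ratio tends to $1$.

Advertising traffic lies between these extremes: it follows a forecast until some news event causes a spike. Esfandiari, Korula and Mirrokni [1] model this by letting an adversary insert items into an i.i.d. stream. If the stream supplies a $\lambda$ fraction of the optimum, they obtain the ratio $\lambda+(1-\lambda)^2(1-1/e)$ for unweighted inputs. For weighted inputs they obtain a curve that reaches about $0.81$ at $\lambda=1$. They also prove the upper bound $1-(1-\lambda)e^{\lambda-1}$, which Kumar et al. [9] later matched for unweighted fractional allocation.

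In the instance behind this upper bound, the spike comes after the last forecast item. News also breaks in the morning, when most of the forecast traffic is still to come and can be routed around the spike. The algorithms of [1, 9] cannot do this, because they fix the allocation of the forecast in advance. On the other hand, an algorithm with no forecast should fear an early spike, since it does not yet know which agents the regular traffic will need. How does the best ratio depend on the timing of the spike, and how much of it is due to the forecast?

**Our Model and Results.** We add a clock to the model of [1]. The stream arrives at a steady pace during $[0,1]$, and the spike *ends by* $\tau$ if no adversarial item arrives after time $\tau$. Before time $\tau$, the adversary may spread its items in any way. Define

$$
\rho(\lambda,\tau)=1-(1-\lambda)e^{\lambda\tau-1},\qquad
\rho_0(\lambda)=\begin{cases}1+\lambda\ln\lambda,&\lambda\ge 1/e,\\ 1-1/e,&\lambda<1/e.\end{cases}
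$$

We prove the following under the large capacities and long input conditions of Section 2, up to errors that vanish as these conditions strengthen.

- For unweighted inputs, one algorithm with the forecast and the clock has ratio $\rho(\lambda,\tau)$ for all $\lambda$ and $\tau$ simultaneously (Theorem 3.1).
- For weighted inputs, an algorithm that is also given $\lambda$ and $\tau$ has ratio $\rho(\lambda,\tau)$ (Theorem 3.5). Some such information is necessary (Remark 3.8).
- No algorithm beats $\rho(\lambda,\tau)$, even on unweighted inputs and knowing both parameters (Theorem 3.9).
- For unweighted inputs, Balance has ratio $\rho_0(\lambda)$ with no forecast and no clock, whenever the spike occurs (Theorem 4.1). No algorithm without the forecast does better, even if the whole spike arrives at time $0$ (Theorem 4.2).

For $0<\lambda<1$, the ratio $\rho(\lambda,\tau)$ is strictly above the upper bound of [1] whenever $\tau<1$. In the unweighted case the forecast is worth exactly $\rho(\lambda,\tau)-\rho_0(\lambda)$, and much of that value is available only when the spike is early.

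| $\lambda$ | Unweighted bound of [1] | No forecast | $\tau=1$ | $\tau=1/2$ | $\tau=0$ |
|---|---|---|---|---|---|
| $1/4$ | 0.606 | 0.632 | 0.646 | 0.687 | 0.724 |
| $1/2$ | 0.658 | 0.653 | 0.697 | 0.764 | 0.816 |
| $3/4$ | 0.790 | 0.784 | 0.805 | 0.866 | 0.908 |

Our unweighted algorithm releases capacity at the pace of the clock. When a spike needs more, it borrows from the earliest future period that can spare it. The main difficulty in the analysis is that an early spike displaces forecast items, and these carry its effect to other agents, where a later spike can exploit it. We control this with a potential that is a *maximum over offline allocations* of the forecast. An exchange argument on the maximizer reduces its drift to an inequality about a single agent. The same device, with different functions, gives the analysis of Balance.

### 1.1 Other Related Work

**Partly predictable input.** The semi-online model of Kumar et al. [9] lets the predicted items arrive in any order, so their fractional result corresponds to our unweighted case with $\tau=1$. Hwang, Jaillet and Manshadi [5] and Garg et al. [3] study other mixtures of random and adversarial arrivals. Mirrokni, Oveis Gharan and Zadimoghaddam [13] show that Balance is near-optimal on unweighted random-order inputs, which corresponds to the endpoint $\lambda=1$ of Theorem 4.1.

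The curve $\rho_0$ appears in work of Manshadi et al. [11] on a different model, in which part of the traffic consists of items with a single neighbor. They too observe that it matters which traffic comes first, and our instance for Theorem 4.2 is essentially theirs. Our stream has arbitrary neighborhoods, and Balance does not distinguish it from the spike.

**Allocation with concave objectives.** Ratio $1-1/e$ is known under polymatroid constraints [4]. Patton [14] extends it to all concave objectives with diminishing returns, by running greedy on an exponentially weighted average of rescaled objectives. This essentially covers the endpoint $\tau=0$. Our weighted algorithm adapts his construction, with a rescaling that depends on the clock. Its initial plan solves a regularized program, as in [2], and the regularizer has the form of a penalty used by Jin and Ma [6].

## 2 Preliminaries and Techniques

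### 2.1 Model

Each agent $j\in Y$ has a capacity $c_j$. An item is a vector of nonnegative weights, one per agent, and its *neighbors* are the agents with positive weight. An instance is *unweighted* if all weights are $0$ or $1$ and all capacities are integers.

A forecast $(D,f)$ consists of a distribution $D$ on finitely many item types and a number $f$ of independent draws. Type $i$ has weights $w_{ij}$ and expected count $s_i=f\Pr_D[i]$. The $r$th draw arrives at time $r/f$. The adversary inserts finitely many items at times of its choice in $[0,1]$, possibly just before or after a draw. It sees the past, but not future draws. The algorithm sees the weights and arrival time of each item, and is not told who sent it.

For a solution $Sol$ of the realized input, $\mathrm{Val}_S(Sol)$ and $\mathrm{Val}_A(Sol)$ are the values it gets from stochastic and adversarial items. The competitive ratio is $E[ALG]/E[OPT]$. Following [1], an instance is *$\lambda$-stochastic* if $\lambda$ is the largest value of $E[\mathrm{Val}_S(Sol)]/E[OPT]$ over choices of an optimal solution.

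Fix $\varepsilon=1/m$ for an integer $m\ge10$. All our algorithmic results assume two conditions of the kind used in [1].

- **Large capacities:** every item has weight at most $\varepsilon^3c_j$ for every agent $j$.
- **Long input:** $f\ge2$, and $s_i\ge30\varepsilon^{-3}\ln f$ for every type $i$.

Constants in $O(\cdot)$ are absolute. For a vector $x$ we write $x(K)=\sum_{j\in K}x_j$, and $|x|$ for the sum of all its entries. We use the same letter for a fractional allocation and its vector of loads on the agents.

**Definition 2.1.** An algorithm has *guarantee $(a,b)$* if, for every choice of a feasible solution $Sol$ of the realized input,

$$E[ALG]\ge a\,E[\mathrm{Val}_S(Sol)]+b\,E[\mathrm{Val}_A(Sol)]-O(\varepsilon)E[OPT].$$

Such an algorithm has ratio $a\lambda+b(1-\lambda)-O(\varepsilon)$ on $\lambda$-stochastic instances. Writing $\delta=1-\lambda$, the pair we aim for is

$$a=1-\delta^2\tau e^{\lambda\tau-1},\qquad b=1-(1-\lambda\delta\tau)e^{\lambda\tau-1}.\tag{1}$$

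Here $0\le b\le a\le1$, and $x\mapsto ax+b(1-x)$ is the tangent to $\rho(\cdot,\tau)$ at $\lambda$. Since $\partial_x^2\rho(x,\tau)=\tau e^{\tau x-1}(2-\tau(1-x))\ge0$, we have

$$(1-x)e^{\tau x-1}\le(1-a)x+(1-b)(1-x)\quad\text{for }x\in[0,1],\text{ with equality at }x=\lambda.\tag{2}$$

### 2.2 Algorithms for Working with Forecasts

This section removes integrality and sampling noise by standard arguments. The quota rule below follows the derandomization in [1].

**Lemma 2.2.** A fractional online algorithm can be made integral at the loss of an $O(\varepsilon)$ fraction of its expected value.

*Proof.* Offer each item to agent $j$ with probability $1-\varepsilon$ times the fraction assigned to $j$, and allocate it if it fits. Let $F_j\le c_j$ be the fractional load and $X_j$ the weight offered. Then $M_j=X_j-(1-\varepsilon)F_j$ is the final value of a martingale, and $E[M_j^2]\le\varepsilon^3c_jE[F_j]$. Agent $j$ collects at least $\min\{X_j,(1-\varepsilon^3)c_j\}$. The weight lost is therefore at most $(M_j-\varepsilon c_j/2)_+\le M_j^2/(2\varepsilon c_j)$, whose expectation is at most $\varepsilon^2E[F_j]$. ∎

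The same rounding shows that the fractional and integral offline optima agree up to a factor $1+O(\varepsilon)$.

Divide time into $m$ *periods* $((k-1)/m,k/m]$, with time $0$ in the first. Call the draws *typical* if every period contains $(1\pm2\varepsilon)s_i/m$ draws of every type $i$. Let $V^*$ be the fractional optimum of the instance with $s_i$ items of each type and no spike.

**Lemma 2.3.** The draws are typical with probability at least $1-f^{-2}$. Moreover, $V^*=O(E[OPT])$, and $\mathrm{Val}_S(Sol)\le fV^*$ always holds.

*Proof.* The expected count of type $i$ in a period is $(1\pm\varepsilon^2)s_i/m$. By the Chernoff bound, the count deviates from its mean by more than an $\varepsilon$ fraction with probability at most $2f^{-9}$. There are at most $f^2$ pairs of a type and a period. A typical input has fractional optimum at least $(1-2\varepsilon)V^*$. Finally, a single draw is worth at most $V^*$. ∎

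Put $\bar s_i=m\lfloor(1-2\varepsilon)s_i/m\rfloor\ge(1-3\varepsilon)s_i$. The *period game* is the following deterministic problem. At the start of each period, the algorithm fixes a fractional allocation of $\bar s_i/m$ items of each type $i$. During the period, arbitrary *extra* items arrive and are allocated fractionally online.

A *$T$-benchmark* is a pair $(t,y)$ with $t+y\le c$. Here $t$ fractionally allocates at most $\bar s_i$ items of each type $i$, and $y$ fractionally allocates extra items from periods $1,\dots,T$.

**Lemma 2.4.** Let $a,b\in[0,1]$. Suppose an algorithm for the period game always earns at least $a|t|+b|y|-O(\varepsilon)W$ for every $T$-benchmark, where $W$ is the largest value of a $T$-benchmark. Then it yields an online algorithm with guarantee $(a,b)$ against spikes that end by $T/m$. The conversion does not depend on $a$, $b$ or $T$.

*Proof.* In each period, route the first $\bar s_i/m$ items of type $i$ according to the allocation fixed for that period. Treat all other items as extra. Then round by Lemma 2.2.

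If the draws are typical, every quota is filled. By exchanging identical items within a period, we may regard every adversarial item as extra. The adversarial part of $Sol$, together with $1-5\varepsilon$ times its stochastic part, is then a $T$-benchmark.

If the draws are not typical, compare with the part of $Sol$ on the extra adversarial items. Unfilled quotas cost at most $V^*$. Adversarial items used to fill quotas are worth at most $V^*$, and the stochastic items at most $fV^*$. By Lemma 2.3, these losses total $O(V^*/f)=O(\varepsilon)E[OPT]$ in expectation.

In both cases $W\le V^*+O(OPT)$. ∎

In Sections 3.1 and 3.2 we work in the period game and write $s$ for $\bar s$. We take $T=\max\{1,\lceil\tau m\rceil\}$ and replace $\tau$ by $T/m$. This changes (1) by $O(\varepsilon)$.

## 3 Robust Budgeted Allocation with Timed Spikes

### 3.1 Unweighted Robust Budgeted Allocation

Our algorithm, Pace, treats each period as owning a $1/m$ share of every capacity. An extra item first uses whatever the periods so far have left over. If this is not enough, it books capacity in the earliest future period whose own forecast items can still be served.

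**Theorem 3.1.** Assume large capacities and long input. Pace is given only the forecast, the clock and $\varepsilon$. For all $\lambda,\tau\in[0,1]$, it has ratio $\rho(\lambda,\tau)-O(\varepsilon)$ on unweighted $\lambda$-stochastic instances whose spike ends by $\tau$.

We first describe the algorithm. A type is *confined* to $K\subseteq Y$ if all its neighbors lie in $K$. Let $s(K)$ be the total count of such types, and let $r(K)=c(K)-s(K)$. The function $r$ is submodular.

Let $Z$ minimize $r$. By Hall's theorem and the minimality of $r(Z)$, the types confined to $Z$ can fill $Z$, and all other types can be fully allocated outside $Z$. Pace fills $Z$ in this way, evenly over the periods, and deletes $Z$ and the types confined to it. Until the proof of Theorem 3.1, all notation refers to the remaining instance, in which $s$ can be fully allocated.

A vector $d\ge0$ is *admissible* if $s/m$ can be fully allocated within the capacities $c/m-d$. By Hall's theorem, this means $d(K)\le r(K)/m$ for every $K$. A set is *tight* if equality holds. By submodularity there is a unique maximal tight set, and $d_j$ can be increased exactly when $j$ lies outside it.

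Pace keeps a *ledger* $z_j$ for each agent, with *level* $\theta_j=z_j/c_j$. It also keeps an admissible *booking* $d^l$ for each future period $l$, with maximal tight set $K^l$. The ledger and bookings start at zero. Bookings only grow, so the sets $K^l$ only grow.

**Opening period $k$.** Let $d=d^k$ and $K=K^k$.

1. Take an allocation of $s/m$ within $c/m-d$. Since $K$ is tight, the types confined to $K$ use exactly these capacities on $K$, and the other types go outside $K$.
2. Reallocate those other types, in full and outside $K$, to minimize $\sum_{j\notin K}(z_j+d_j+g_j)^2/c_j$, where $g$ is the resulting allocation of $s/m$.
3. Fix $g$ for the period, and add $d+g$ to the ledger.

**An extra item in period $k$.** Pour the item continuously as follows, stopping when it is used up.

1. Pour it into the ledger at its lowest neighbors, until all its neighbors have level $k/m$.
2. For $l=k+1,\dots,m$ in turn, pour it into $d^l$ at neighbors outside $K^l$, until all its neighbors lie in $K^l$.
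3. Drop what remains.

Whatever is poured at an agent is allocated to that agent immediately.

**Lemma 3.2.** During period $k$, all levels are at most $k/m$. Hence Pace is feasible and allocates all of $s$.

*Proof.* Only the opening step needs checking. Levels in $K$ rise by exactly $1/m$. By optimality of $g$, a type not confined to $K$ is sent only to those of its neighbors outside $K$ whose new level is lowest.

Suppose the set $J$ of agents with new level above $k/m$ is nonempty. Every type that $g$ sends to $J$ has all its neighbors in $J\cup K$. So the allocation in step 1 puts at least as much on $J$ as $g$ does. But that allocation raises each level by at most $1/m$, a contradiction.

At the end, the ledger contains every booking, and all levels are at most $1$. ∎

We now fix $\lambda$ and $\tau=T/m$ for the analysis. For $\sigma\in[0,\tau]$, write $\bar\sigma=\tau-\sigma$ and set

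$$\alpha(\sigma)=(1-\lambda\delta\bar\sigma)e^{\lambda\bar\sigma-1},\qquad \gamma(\sigma)=(1-\delta\bar\sigma)e^{\lambda\bar\sigma-1}.$$

Then $0\le\gamma\le\alpha$. Differentiation gives $\alpha'=-\lambda^2\gamma$ and $\alpha-\gamma'=2\lambda\gamma$, so for every $\varphi$,

$$\alpha'-\gamma'\varphi+\varphi(\alpha-\gamma\varphi)=-\gamma(\varphi-\lambda)^2\le0.\tag{3}$$

Also, $\alpha$ is nonincreasing, $\alpha\ge\alpha(\tau)=1/e$, and $\alpha(\sigma)e^\sigma\le1$.

Fix a $T$-benchmark $(t,y)$ in which $t$ allocates all of $s$. Let $y^-$ be the part of $y$ on the items already processed, and put $\hat c=t+y-y^-$. During period $k\le T$, with $\alpha$ and $\gamma$ evaluated at $k/m$, define

$$\Phi=\max_x\sum_j(\alpha\hat c_j-\gamma x_j)e^{\theta_j},\qquad B_l=|d^l|-\frac{y^-(K^l)}m,\qquad \pi_l=\min\{1,\alpha e^{(l-1)/m}\}.$$

The maximum is over allocations $x$ of all of $s$ with $x\le\hat c$, and $t$ is one such allocation. We have $B_l\ge0$, because

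$$y^-(K^l)\le c(K^l)-t(K^l)\le r(K^l)=m\,d^l(K^l).$$

Our potential is

$$\Psi=\Phi+\sum_{l=k+1}^m\pi_lB_l\ \ge\ 0.$$

Before the first period, with $k=0$, it equals $(1-a)|s|+(1-b)|y|$ for the pair in (1).

**Lemma 3.3.** Suppose Pace accepts an amount $G$ of an extra item, and $y$ allocates an amount $y^\circ\le1$ of it. Then processing the item increases $\Psi$ by at most $G-(1-\varepsilon)y^\circ$.

*Proof.* Define a price $p\le1$ as follows.

- If the item is used up in the ledger, let $p=\alpha e^{\theta^*}$, where $\theta^*$ is the lowest level among its neighbors afterwards.
- If it is used up in $d^l$, let $p=\pi_l$.
- Otherwise put $l=m+1$ and $p=\pi_{m+1}=1$.

Pouring into the ledger at level $\theta$ raises $\Phi$ at rate at most $\alpha e^\theta$, since $\hat c\le c$. Pouring into $d^{l'}$ raises $\Psi$ at rate at most $\pi_{l'}$, and the growth of $K^{l'}$ only lowers $\Psi$. As $\alpha e^{k/m}=\pi_{k+1}$, all these rates are at most $p$. Either $G=1$ or $p=1$, so pouring raises $\Psi$ by at most $pG=G-(1-p)$.

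Now add the item to $y^-$. Each unit added at a neighbor $j$ lowers $\Phi$ by at least $\alpha e^{\theta_j}$. In the first case this is at least $p$. In the other two cases, $\theta_j=k/m$ and $j\in K^{l'}$ for all $k<l'<l$. The unit then lowers $\Psi$ by at least

$$\pi_{k+1}+\frac1m\sum_{k<l'<l}\pi_{l'}\ \ge\ (1-\varepsilon)\pi_l,$$

where we used $(1-\varepsilon)(\pi_{l'+1}-\pi_{l'})\le(1-\varepsilon)(e^\varepsilon-1)\pi_{l'}\le\pi_{l'}/m$.

Finally, $(1-p)+(1-\varepsilon)p\,y^\circ\ge(1-\varepsilon)y^\circ$. ∎

The key step is to show that the passage of time costs almost nothing.

**Lemma 3.4.** Opening a period $k\le T$ increases $\Psi$ by at most $2\varepsilon|d^k|+O(\varepsilon^2)(|s|+|y|)$.

*Proof.* Evaluate $\alpha$, $\gamma$, their derivatives and $\pi_k$ at the old time $(k-1)/m$. The term $\pi_kB_k$ leaves the potential, and the terms with $l>k$ do not increase. It remains to bound the change in $\Phi$.

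Let $d,K,g$ be as in the opening step. Let $\theta_j$ be the new level of agent $j$, and let $v_j/m$ be its increase. Among the allocations in the definition of $\Phi$, choose $x$ to minimize $\sum_jx_je^{\theta_j}$. Subject to this, choose it to minimize $\sum_{j:\hat c_j>0}x_j^2/\hat c_j$. Then $x$ attains the new value of $\Phi$. Put

$$\varphi_j=x_j/\hat c_j,\qquad\omega_j=(\alpha-\gamma\varphi_j)e^{\theta_j},$$

with $\varphi_j=\omega_j=0$ if $\hat c_j=0$. All $\omega_j$ lie in $[0,\Omega]$, where $\Omega=\alpha e^{k/m}=e^\varepsilon\pi_k$.

We need the following exchange property.

> (∗) If $x$ sends part of type $i$ to $j$, and $j'$ is a neighbor of $i$ with $\theta_{j'}\le\theta_j$, then $\omega_{j'}\le\omega_j$.

This is trivial if $\hat c_{j'}=0$. Otherwise it suffices to show $\varphi_{j'}\ge\varphi_j$. If that failed, we could move a little of type $i$ from $j$ to $j'$. The first objective would not increase and the second would decrease, contradicting the choice of $x$.

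Use $x$ to bound the old value of $\Phi$ from below, together with $e^{-v_j/m}\ge1-v_j/m$. Expanding $\alpha$ and $\gamma$ to first order in time gives

$$
\begin{aligned}
m(\Phi_{\rm new}-\Phi_{\rm old})\le{}&\sum_j\hat c_je^{\theta_j}\big[\alpha'-\gamma'\varphi_j+\varphi_j(\alpha-\gamma\varphi_j)\big]\\
&+\sum_j\omega_j(\hat c_jv_j-x_j)+O(\varepsilon)|\hat c|.
\end{aligned}
$$

The first sum is nonpositive by (3). We show that the second is at most $m\Omega B_k$. Let $X$ be the amount that $x$ sends into $K$ from types not confined to $K$.

On $K$ we have $v_j=1$ and $\hat c_j\ge x_j$. Since $\hat c\le c-y^-$ and $K$ is tight,

$$\sum_{j\in K}\omega_j(\hat c_j-x_j)\le\Omega\big(\hat c(K)-s(K)-X\big)\le\Omega\big(m\,d(K)-y^-(K)-X\big).$$

Outside $K$ we have $\hat c_jv_j\le c_jv_j=m(d_j+g_j)$. Both $mg$ and $x$ allocate the full count of each type $i$ not confined to $K$, so we can pair their units. Suppose $mg$ sends a unit to $j'$ and $x$ sends its partner to $j$. If $j\notin K$, then $\theta_{j'}\le\theta_j$ by the choice of $g$, so $\omega_{j'}\le\omega_j$ by (∗). If $j\in K$, we use $\omega_{j'}\le\Omega$. Hence

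$$\sum_{j\notin K}\omega_j(\hat c_jv_j-x_j)\le\Omega\big(m\,d(Y\setminus K)+X\big).$$

The last two bounds add up to $m\Omega B_k$. Therefore

$$\Phi_{\rm new}-\Phi_{\rm old}\le e^\varepsilon\pi_kB_k+O(\varepsilon^2)|\hat c|\le\pi_kB_k+2\varepsilon|d^k|+O(\varepsilon^2)(|s|+|y|).\qquad∎$$

*Proof of Theorem 3.1.* Let $G$ be the total amount of extra items accepted by the end of period $T$. Sum Lemmas 3.3 and 3.4, and use $\Psi\ge0$ and $\sum_{k\le T}|d^k|\le G$. This gives

$$|s|+G\ge a|s|+b|y|-O(\varepsilon)(|s|+|y|).$$

Pace earns at least $|s|+G$ outside $Z$, whatever arrives later.

We may take $(t,y)$ to be a $T$-benchmark of maximum value. Indeed, start from an allocation of all of $s$ and use augmenting paths, which never reduce the allocated amount of a type.

Now restore $Z$. Every $T$-benchmark $(t',y')$ of the original game satisfies

$$|t'|\le c(Z)+|s|,\qquad |t'|+|y'|\le c(Z)+|s|+|y|.$$

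Since $1\ge a\ge b\ge0$, it follows that $c(Z)+a|s|+b|y|\ge a|t'|+b|y'|$. By Lemma 2.4, Pace has guarantee $(a,b)$. By (2), its ratio is $\rho(\lambda,\tau)-O(\varepsilon)$. ∎

### 3.2 Weighted Robust Budgeted Allocation

With weights, moving a forecast item to another agent has a cost, so tight sets no longer describe what a period can spare. We use the offline value function instead.

**Theorem 3.5.** Assume large capacities and long input. There is an algorithm that, given the forecast, the clock, $\varepsilon$, $\lambda$ and $\tau$, has ratio $\rho(\lambda,\tau)-O(\varepsilon)$ on weighted $\lambda$-stochastic instances whose spike ends by $\tau$.

For $\lambda=1$, it suffices to follow an optimal allocation of $s$. So let $\lambda<1$. For initial loads $z$, type counts $s'$ and capacities $c'$, define

$$V(z,s',c')=\max_g\sum_j\min\{c'_j,\ z_j+g_j\},$$

where $g$ ranges over fractional allocations of at most $s'$, with no capacity constraints.

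**Lemma 3.6.** The function $V$ is superadditive in $(z,s',c')$. For every vector $h\ge0$, the increment $V(z+h,s',c')-V(z,s',c')$ is nonincreasing in $z$.

*Proof.* Linear programming duality gives

$$V(z,s',c')=\min_{p\in[0,1]^Y}\ z\cdot p+H(p),\qquad H(p)=\sum_jc'_j(1-p_j)+\sum_is'_i\max_jw_{ij}p_j.$$

So $V$ is concave and positively homogeneous, and hence superadditive.

Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. Then $H(p\vee p')+H(p\wedge p')\le H(p)+H(p')$, and

$$(z\vee z')\cdot(p\wedge p')+(z\wedge z')\cdot(p\vee p')\le z\cdot p+z'\cdot p'.$$

Taking $p$ and $p'$ optimal for $z$ and $z'$ shows that $V$ is submodular in $z$. Together with concavity in each coordinate, this gives the second claim. ∎

The algorithm has three parts.

1. **Plan.** Let $\mu=\delta^2e^{\lambda\tau-1}$. Choose a fractional allocation of at most $s$, with loads $c_jx_j$ and $x_j<1$, that maximizes $\sum_jc_j\big(x_j+\mu\ln(1-x_j)\big)$. Use $1/m$ of this allocation in each of the first $T$ periods. This reserves the loads $z^0_j=\tau c_jx_j$.

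2. **Extra items.** Put $\kappa=1+1/m$ and define
$$V_k(q)=V\Big(z^0+q,\ \frac{(k-T)_+}m\,s,\ \frac km\,c\Big),\qquad U(q)=\sum_{k=1}^m\kappa^kV_k(q).$$
Here $q$ records the weight of extra items directed to each agent, and starts at zero. Cut each extra item of the first $T$ periods into $m$ equal pieces. Split each piece among the agents so as to maximize the new value of $U(q)$. Any weight beyond $c_j-z^0_j$ is recorded in $q_j$ but is actually dropped.

3. **Finish.** After period $T$, ignore extra items and allocate the remaining $(1-\tau)s$ optimally in the remaining capacity.

The algorithm earns $V_m(q)$, where $q$ is the final vector.

**Lemma 3.7.** For every $T$-benchmark $(t,y)$,

$$V_m(q)\ge\tau\sum_jc_jx_j+(1-\tau)|t|+(1-\varepsilon)\sum_jy_j(1-e^{\tau x_j-1}).$$

*Proof.* Let $y^{(r)}$ be the load vector that $y$ obtains from the $r$th extra item. Each piece of this item could have been split as $y^{(r)}/m$. By Lemma 3.6, each of its $m$ pieces therefore increased $U$ by at least $U(q+y^{(r)}/m)-U(q)$. Summing over the items and applying Lemma 3.6 again,

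$$U(q+y/m)-U(q)\le\frac{U(q)-U(0)}m.\tag{4}$$

Put

$$\zeta_{kj}=\min\{k/m,\ \tau x_j\},\qquad L_k=\sum_jc_j\zeta_{kj}+\frac{(k-T)_+}m|t|.$$

Allocating the forecast in proportion to $t$ shows that $V_k(0)\ge L_k$. We claim that

$$V_k(q+y/m)-V_{k-1}(q)\ge L_k-L_{k-1}+\sum_jy_j\Big(\frac1m-\zeta_{kj}+\zeta_{k-1,j}\Big).\tag{5}$$

For $k>T$, the right side is $(|t|+|y|)/m\le V(y,s,c)/m$, so (5) follows from superadditivity.

For $k\le T$, the left side is a sum over agents. Write $\eta=\zeta_{kj}-\zeta_{k-1,j}\in[0,1/m]$. The term of agent $j$ is at least $\min\{c_j/m,\ c_j\eta+y_j/m\}$. Both entries of this minimum are at least $c_j\eta+y_j(1/m-\eta)$, which proves (5).

Multiply (5) by $\kappa^k$, sum over $k$, and apply (4). Since $V_0=L_0=0$, both the $V_k$ terms and the $L_k$ terms telescope. This leaves

$$V_m(q)\ge L_m+\sum_jy_j\int_{\tau x_j}^1\kappa^{\lceil m\theta\rceil-m-1}\,d\theta.$$

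The integrand is at least $e^{\theta-1-\varepsilon}\ge(1-\varepsilon)e^{\theta-1}$. ∎

*Proof of Theorem 3.5.* The plan satisfies the first-order condition

$$\sum_j\Big(1-\frac\mu{1-x_j}\Big)(t_j-c_jx_j)\le0.$$

Since $c_j-t_j\ge y_j$, this gives

$$|t|-\sum_jc_jx_j\le\mu\sum_j\frac{t_j-c_jx_j}{1-x_j}\le\mu|t|-\mu\sum_j\frac{x_jy_j}{1-x_j}.$$

Note that $\tau\mu=1-a$. Substituting into Lemma 3.7,

$$V_m(q)\ge a|t|+\sum_jy_j\Big(1-e^{\tau x_j-1}+(1-a)\frac{x_j}{1-x_j}\Big)-\varepsilon|y|.$$

Dividing (2) by $1-x_j$ shows that each bracket is at least $b$. Lemma 2.4 completes the proof. ∎

**Remark 3.8.** Theorem 3.1 does not extend to weighted inputs. Take two agents of capacity $C$, and a forecast of $C$ items with weights $(1,1-\eta)$ for a small fixed $\eta>0$. An algorithm with ratio $1-o(1)$ in the absence of a spike, as $C\to\infty$, gives almost all these items to the first agent. A spike of $C$ items with weights $(1,0)$ at time $1$ then holds it to a ratio near $1/2$. Here $\lambda$ is near $1/2$, while $\rho(1/2,1)>0.69$.

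### 3.3 Hardness of Robust Budgeted Allocation

**Theorem 3.9.** Fix a rational $\lambda\in(0,1)$ and $\tau\in[0,1]$. No randomized online algorithm has ratio exceeding $\rho(\lambda,\tau)$ by a positive constant on unweighted $\lambda$-stochastic instances whose spike ends by $\tau$. This holds under large capacities and long input, even if the algorithm knows $\lambda$, $\tau$ and the source of every item.

We move the triangular spike used in [1] to time $\tau$. Take $N$ agents of capacity $C$ in a hidden, uniformly random order. A *triangle* [7] is a sequence of batches of $C$ items, in which batch $r$ is adjacent to the agents in positions $r,\dots,N$.

**Lemma 3.10.** Let $\psi\in(0,1)$. The expected number of triangle items allocated to the first $\lfloor(1-\psi)N\rfloor$ positions is at most $CN(1-\psi+\psi\ln\psi)+O(C)$.

*Proof.* Let $R=\lfloor(1-\psi)N\rfloor$. Given the first $r$ batches, the order of the neighbors of batch $r$ is still uniform. So an item of this batch reaches one of the first $R$ positions with probability at most $(R-r+1)_+/(N-r+1)$. The sum over all items is at most

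$$CN\int_0^{1-\psi}\frac{1-\psi-x}{1-x}\,dx+O(C)=CN(1-\psi+\psi\ln\psi)+O(C).\qquad∎$$

*Proof of Theorem 3.9.* Take $n$ agents of capacity $C$, where $\lambda n$ is an integer and $C$ is large. The forecast has $f=\lambda nC$ items of one type, adjacent to all agents. At time $\tau$, send a full triangle on $N=\delta n$ uniformly random agents. The optimum allocates every item and has value $nC$, so the instance is $\lambda$-stochastic.

Let $G\le\tau f$ be the expected number of items allocated before the spike. At that moment, the agent in any given position of the triangle has expected free capacity $C-G/n$. Set $\psi=e^{\lambda\tau-1}$. Bound the first $\lfloor(1-\psi)N\rfloor$ positions by Lemma 3.10, and the others by their free capacity. Then

$$E[ALG]\le G+(1-\tau)f+\psi N(C-G/n)+CN(1-\psi+\psi\ln\psi)+O(C).$$

The right side increases with $G$. At $G=\tau f$, it equals $f+CN(1-\psi)+O(C)$. The ratio is therefore at most $1-\delta\psi+O(1/n)$, on average over the triangle and hence for some fixed triangle. ∎

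Suppose an algorithm reserves capacity for the whole forecast in advance and never revises the reservation. The same calculation, with $G\le f$ the reserved amount, limits it to $\rho(\lambda,1)$ even when $\tau=0$. Revising the plan is thus necessary to benefit from an early spike.

## 4 Robust Allocation without a Forecast

We now withhold $D$ from the algorithm and consider unweighted inputs. Balance [8] gives each item to a neighbor of lowest level, where the level $\theta_j$ is the used fraction of $c_j$. It drops the item only if all neighbors are full. Ties are broken arbitrarily.

**Theorem 4.1.** Assume large capacities and long input. Balance has ratio $\rho_0(\lambda)-O(\varepsilon)$ on unweighted $\lambda$-stochastic instances, for every timing of the spike.

**Theorem 4.2.** Fix a rational $\lambda\in(0,1)$. No randomized algorithm that is not given $D$ has ratio exceeding $\rho_0(\lambda)$ by a positive constant on unweighted $\lambda$-stochastic instances. This holds under large capacities and long input, even if the spike ends by time $0$ and the algorithm knows $f$, $\lambda$ and the source of every item.

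*Proof of Theorem 4.2.* At time $0$, send the first $\delta n$ batches of a triangle on all $n$ agents. The stream consists of $\lambda nC$ items of one type, adjacent to the last $\lambda n$ positions. Again the optimum allocates every item.

Let $\psi=\max\{\lambda,1/e\}$. The first $\lfloor(1-\psi)n\rfloor$ positions receive only triangle items, and each other position receives at most $C$ items. By Lemma 3.10, the ratio is at most $1+\psi\ln\psi+O(1/n)=\rho_0(\lambda)+O(1/n)$. ∎

To prove Theorem 4.1, we use a potential of the same kind as $\Phi$. It is built from two functions of the level $\theta$ and the time $\sigma$. Informally, $P$ is the loss charged to a unit of capacity that the optimum keeps for future adversarial items. Likewise, $Q$ is the loss charged to a unit that it uses for the stream. Subscripts $\theta$ denote partial derivatives.

**Lemma 4.3.** For every $h\in[0,1]$, there are functions $P,Q$ on $[0,1]^2$ with the following properties.

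**(a)** $P_\theta$ and $Q_\theta$ are nondecreasing in $\theta$ and $O(1/\varepsilon)$-Lipschitz, and $0\le Q_\theta\le P_\theta\le\min\{1,P\}$.

**(b)** At $\theta=1$ we have $P_\theta=Q_\theta=1$.

**(c)** $Q(\theta,1)\ge0$, $\ P(0,0)=e^{-h}+O(\varepsilon)$, and $Q(0,0)=e^{-h}-1+h+O(\varepsilon)$.

**(d)** For $\varphi\in[0,1]$ and $\sigma\ge1/f$, the function $R=\varphi Q+(1-\varphi)P$ satisfies

$$R(\theta,\sigma)-R(\theta,\sigma-1/f)\le-\frac\varphi f\big(R_\theta(\theta,\sigma)-O(\varepsilon)\big).$$

*Proof.* For $\theta\in[0,2]$, let $\xi=\theta-h-(1-h)\sigma$. Let $P^0=e^\xi$ for $\xi\le0$, and $P^0=1+\xi$ for $\xi\ge0$. Put $\nu=(1-h)e^h$, so that $0\le1-\nu\le h$. Define $Q^0=\max\{Q^1,Q^2,Q^3\}$, where

$$Q^1=(1-\nu)(1-\sigma)P^0,\qquad Q^2=(1-h\sigma)P^0-(1-h),\qquad Q^3=\theta-\sigma=\xi+h(1-\sigma).$$

For $\xi\le0$ we have $Q^3\le Q^2$, and for $\xi\ge0$ we have $Q^0=Q^3$. Thus $P^0$ and $Q^0$ are convex in $\theta$ and $O(1)$-Lipschitz, and they satisfy the inequalities in (a) wherever they are differentiable. Both have slope $1$ for $\theta>1$, where $\xi>0$. They satisfy (c) without error terms.

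Let $\mathcal D=\partial_\sigma+\varphi\,\partial_\theta$ and $\chi=\mathcal D\xi=\varphi-(1-h)$. We show that, almost everywhere,

$$\varphi\,\mathcal DQ^0+(1-\varphi)\,\mathcal DP^0\le0.\tag{6}$$

It suffices to check each piece of $Q^0$ in the region where it can attain the maximum.

For $\xi>0$, the left side of (6) is $\varphi(\varphi-1)+(1-\varphi)\chi=-(1-\varphi)(1-h)\le0$.

For $\xi<0$ and the piece $Q^2$, it is $e^\xi$ times $\chi(1-\varphi h\sigma)-\varphi h$. This is nonpositive if $\chi\le0$. Otherwise it is at most $\chi-\varphi h=-(1-\varphi)(1-h)\le0$.

For $\xi<0$ and the piece $Q^1$, it is $e^\xi$ times

$$-\varphi(1-\nu)+\chi\big(\varphi(1-\nu)(1-\sigma)+1-\varphi\big).$$

This is nonpositive if $\chi\le0$. Otherwise it is largest at $\sigma=0$, where it equals

$$-\nu\varphi^2+\nu(2-h)\varphi-(1-h)\le(1-h)\big(e^h(1-h/2)^2-1\big)\le0.$$

This proves (6).

Now let $P$ and $Q$ be the averages of $P^0$ and $Q^0$ over $[\theta,\theta+\varepsilon]$ in the first variable. Averaging preserves the linear inequalities and gives (a)–(c). Averaging (6) gives $\partial_\sigma R\le-\varphi R_\theta$ for almost every $\sigma$. Integrate this over a time interval of length $1/f$. During that interval $R_\theta$ changes by $O(1/(\varepsilon f))=O(\varepsilon)$, which gives (d). ∎

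Fix $h$, and for the rest of the section put $a=1-Q(0,0)$ and $b=1-P(0,0)$. Let $\sigma$ be the number of draws so far, divided by $f$. Define $M$ as the maximum of

$$
\sum_j\Big[x_j\big(Q(\theta_j,\sigma)+\sigma-1+a\big)+u_j\big(P(\theta_j,\sigma)-1+b\big)-\varepsilon\,\frac{u_j^2+(x_j+u_j)^2}{2c_j}\Big]+(b-2\varepsilon)|y|
$$

over all $(x,y,u)$ with $x+y+u\le c$ such that:

- $x$ fractionally allocates at most $s_i$ items of each type $i$;
- $y$ fractionally allocates adversarial items that have already arrived;
- $u\ge0$ is capacity set aside for future adversarial items.

The quantity $M$ depends only on the past, and initially $M=0$. The quadratic term makes it vary smoothly with the levels.

**Lemma 4.4.** Let $(x,y,u)$ attain $M$. Giving one item to agent $j$ increases $M$ by at most $p_j+O(\varepsilon)$, where

$$p_j=\frac{x_jQ_\theta(\theta_j,\sigma)+u_jP_\theta(\theta_j,\sigma)}{c_j}\le\min\{1,P(\theta_j,\sigma)\}.$$

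*Proof.* The coefficients of $x_j$ and $u_j$ rise by amounts $A$ and $B$ with $0\le A\le B\le1/c_j$. By Lemma 4.3(a), $Ax_j+Bu_j\le p_j+O(1/(\varepsilon c_j))$.

Consider another feasible point, at which $x_j+u_j$ and $u_j$ differ from their present values by $\Delta_1$ and $\Delta_2$. The objective is a concave quadratic on a convex set, so its old value at that point is at most $M-\varepsilon(\Delta_1^2+\Delta_2^2)/(2c_j)$. Its new value there is therefore at most

$$M+Ax_j+Bu_j+A\Delta_1+(B-A)\Delta_2-\varepsilon\frac{\Delta_1^2+\Delta_2^2}{2c_j}\le M+p_j+O\Big(\frac1{\varepsilon c_j}\Big).$$

The lemma follows, since $c_j\ge\varepsilon^{-3}$. ∎

In the next two lemmas, $I\in\{0,1\}$ indicates whether Balance allocates the current item.

**Lemma 4.5.** An adversarial item increases $M$ by at most $(1+O(\varepsilon))I$.

*Proof.* First make the item available to $y$, keeping the levels fixed. Take a new maximizer and transfer the item's share of $y$ to $u$. This gives a point that was feasible before. Each unit transferred at agent $j$ raises the quadratic penalty by at most $2\varepsilon$, so it lowers the objective by at most $1-P(\theta_j,\sigma)$.

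If all neighbors are full, then $P\ge1$ at each of them by Lemma 4.3(a) and (b), and $M$ does not increase. Otherwise, let $j'$ be the lowest neighbor, chosen by Balance. Making the item available raises $M$ by at most $(1-P(\theta_{j'},\sigma))_+$. By Lemma 4.4, allocating it raises $M$ by at most $\min\{1,P(\theta_{j'},\sigma)\}+O(\varepsilon)$. The two bounds sum to $1+O(\varepsilon)$. ∎

**Lemma 4.6.** Conditional on the past, a draw increases $M$ by at most $(1+O(\varepsilon))E[I]+O(\varepsilon)V^*/f$ in expectation.

*Proof.* First advance $\sigma$ by $1/f$, and let $(x,y,u)$ be a maximizer at the new time. It does not depend on the draw. For $x_j+u_j>0$, put

$$\varphi_j=\frac{x_j}{x_j+u_j},\qquad\omega_j=\varphi_jQ_\theta(\theta_j,\sigma)+(1-\varphi_j)P_\theta(\theta_j,\sigma).$$

Evaluate the old objective at the same point. By Lemma 4.3(d) and $|x|\le V^*$, advancing time has increased $M$ by at most

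$$\frac1f\sum_jx_j(1-\omega_j)+\frac{O(\varepsilon)V^*}f.\tag{7}$$

Now consider a draw of type $i$, and let $j$ be any agent to which $x$ sends part of this type. If all neighbors of $i$ are full, then $\omega_j=1$ by Lemma 4.3(b). So this type contributes nothing to the sum in (7).

Otherwise, Balance chooses a neighbor $j'$ with $\theta_{j'}\le\theta_j$. We claim that $p_{j'}\le\omega_j$. We first show that

$$u_{j'}/c_{j'}\le u_j/c_j\le1-\varphi_j.$$

The second inequality holds because $x_j+u_j\le c_j$. For the first, we may assume $j'\ne j$ and $u_{j'}>0$. Move a little of type $i$ from $j$ to $j'$, and the same amount of $u$ from $j'$ to $j$. This is feasible and leaves $x+u$ unchanged. By optimality,

$$(P-Q)(\theta_j,\sigma)-(P-Q)(\theta_{j'},\sigma)+\varepsilon\Big(\frac{u_{j'}}{c_{j'}}-\frac{u_j}{c_j}\Big)\le0.$$

Since $P-Q$ is nondecreasing in $\theta$, the first inequality follows. Lemma 4.3(a) now gives

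$$p_{j'}\le\Big(1-\frac{u_{j'}}{c_{j'}}\Big)Q_\theta(\theta_j,\sigma)+\frac{u_{j'}}{c_{j'}}P_\theta(\theta_j,\sigma)\le\omega_j,$$

as claimed.

Type $i$ is drawn with probability $s_i/f$, and $x$ allocates at most $s_i$ of it. Also $1-p_{j'}\ge0$. Hence the expectation of $I\,(1-p_{j'})$ is at least $\frac1f\sum_jx_j(1-\omega_j)$. By Lemma 4.4, allocating the draw increases $M$ by at most

$$(1+O(\varepsilon))E[I]-\frac1f\sum_jx_j(1-\omega_j)$$

in expectation. Adding (7) proves the lemma. ∎

*Proof of Theorem 4.1.* Summing Lemmas 4.5 and 4.6 over the input gives

$$E[M_{\rm final}]\le(1+O(\varepsilon))E[ALG]+O(\varepsilon)V^*.$$

To bound $M_{\rm final}$ from below, take $u=0$ and let $y$ be the adversarial part of $Sol$. If the draws are typical, let $x$ be the stochastic part of $Sol$ divided by $1+2\varepsilon$. Otherwise let $x=0$. Since $Q(\theta,1)\ge0$,

$$M_{\rm final}\ge(a-\varepsilon/2)|x|+(b-2\varepsilon)|y|.$$

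By Lemma 2.3 and Lemma 4.3(c), Balance therefore has guarantee $(2-h-e^{-h},\ 1-e^{-h})$ for every $h\in[0,1]$. On a $\lambda$-stochastic instance, its ratio is at least

$$1+\lambda-\lambda h-e^{-h}-O(\varepsilon).$$

Taking $h=\min\{1,\ln(1/\lambda)\}$ gives $\rho_0(\lambda)-O(\varepsilon)$. ∎
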